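# Continuous Invariant Means: Worst-Case Failure in the Continuum, Order-Optimal Stability on Pixel Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant attention averages images up to rigid motion. Its guarantees assume that the images are close together compared with the reach of certain transformation manifolds. We ask whether a different, continuous averaging rule could dispense with such an assumption.

For signed images in $L^2(\mathbb R^2)$ under $\mathrm{SE}(2)$, it cannot. Every continuous rule that ignores the poses and the order of its $n\ge2$ inputs sends some arbitrarily close unit-norm images to an output that is nearly orthogonal to every rigid copy of every input. In the worst case, no such rule beats returning the blank image.

For finite groups, the invariant mean can be repaired by filtering along approximate symmetries. The resulting mean is globally Lipschitz. For periodic $N\times N$ images under shifts and quarter turns, its Lipschitz constant is $O(N)$, and a degree argument shows that this order is optimal for every $n\ge2$.

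## 1 Introduction

Invariant attention [IA] replaces each image by a weighted *invariant mean* of all the images: a minimizer of the weighted sum of squared distances to their transformation manifolds. Theorems D.1 and E.1 of [IA] assert that this mean is unique and that the iteration contracts. Both assume that the spread of the data is small compared with the *infimal convex combination reach*. Where the minimizer is not unique, the invariant mean can jump.

These jumps might be an artifact of hard minimization, which soft alignment or a trained network could remove. We therefore ask:

> Can any continuous rule average nearly identical images up to transformation, with no assumption on their reach?

We answer this question in both the continuum and the pixel model.

1. **In the continuum, no.** Under $\mathrm{SE}(2)$, the best worst-case error of a continuous, order-independent rule on signed unit-norm images is exactly $1$, however small a positive bound we place on their spread (Theorem 2.1). The rule need not even reproduce identical inputs. A corresponding obstruction holds for contracting attention layers (Corollary 2.2).
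2. **For finite groups, yes.** We construct a weighted mean whose Lipschitz constant is independent of the number of images and of the dimension (Theorem 2.3). The associated attention layer is continuous and contracts at every bandwidth (Corollary 2.4).
3. **The cost is linear in the resolution.** For periodic $N\times N$ images under shifts and quarter turns, the best Lipschitz constant of a mean is $\Theta(N)$ (Theorem 2.5).

**Related Work.** Aumann [A] and Eckmann [E] found topological obstructions to continuous symmetric means, and Kovalev [K] studies Lipschitz means on metric spaces. The classical obstructions involve homotopy groups. They vanish for our orbit spaces, which are cones. Our results instead bound how far the output must lie from the inputs. Section 5 adapts the classical degree argument for the circle to this purpose.

Dym, Lawrence and Siegel [DLS] rule out continuous canonicalization for rotations and permutations, and restore continuity using weighted frames. Scoccola and Perea [SP] compute an Euler class that obstructs global alignment of cryo-EM images. These results concern choosing a pose, which averaging does not require. For example, Theorem 2.3 applies to permutations of point clouds, where [DLS] excludes continuous canonicalization. Theorem 2.1 applies to all continuous constructions, including those based on weighted frames.

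For finite groups, Mixon, Needham and Willey [MNW] show that the invariant (Fréchet) mean is generically unique and NP-hard to compute, and they give optimality certificates. For unordered point sets in $\mathbb R^d$, a Lipschitz mean follows from Almgren's embedding and retraction [DS]. Our filter borrows from that theory the idea of collapsing near-coincidences, and smooths it by the standard device of averaging over a threshold. The topological input to Theorem 2.1 is the Borsuk–Ulam theorem for cyclic $p$-groups, in the form given by Crabb [C].

## 2 Overview of the Setting and Results

**Data and Transformations.** A group $G$ acts by linear isometries on a real Hilbert space $H$. We write $[v]=Gv$ for the orbit of $v$, and $X$ for the set of orbits, with
$$d([v],[v'])=\inf_{g\in G}\|v-gv'\|.$$
We use two image models.

- In the *continuum model*, $H=L^2(\mathbb R^2)$ and $G=\mathrm{SE}(2)$, as in [IA].
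- In the *pixel model*, $H=\mathbb R^{\mathbb Z_N^2}$ with $N\ge3$. The group $G_N=\mathbb Z_N^2\rtimes\mathbb Z_4$ is generated by cyclic shifts and a quarter turn.

In the continuum model orbits are closed, because $gv$ tends weakly to zero as $g$ leaves compact sets. Thus $d$ is a metric there, as it is for every finite group. It is complete, since a sequence with summable steps lifts to a Cauchy sequence in $H$.

**Averaging Rules.** Fix $n\ge2$. For $x,x'\in X^n$, set
$$R(x)=\max_{i,j}d(x_i,x_j),\qquad d_\infty(x,x')=\max_i d(x_i,x_i').$$
Lipschitz constants refer to $d_\infty$. Let $D_\varepsilon$ be the set of tuples of unit-norm orbits with $R(x)\le\varepsilon$.

An *averaging rule* is a map into $X$, defined on $X^n$ or on some $D_\varepsilon$, that is unchanged by permuting its arguments. It is a *mean* if it also sends $(y,\dots,y)$ to $y$.

**Invariant Means and Attention.** For a probability vector $w$, an invariant mean is a minimizer $[\mu]$ of $\sum_iw_i\,d^2([\mu],x_i)$. The objective is at most $R(x)^2$ at $x_1$, so a minimizer is within $R(x)$ of some input. Hence
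$$d([\mu],x_i)\le2R(x)\quad\text{for all }i.\tag{2.1}$$
For $\beta>0$, invariant attention replaces $x_j$ by the invariant mean with weights
$$W_{ij}=\frac{e^{-\beta d^2(x_i,x_j)}}{\sum_l e^{-\beta d^2(x_l,x_j)}}.\tag{2.2}$$

**Failure in the Continuum.** Our main result shows that continuity is incompatible with any bound like (2.1).

**Theorem 2.1 (Failure of Continuous Averaging)** *In the continuum model, let $n\ge2$ and $0<\varepsilon<1$, and let $m:D_\varepsilon\to X$ be a continuous averaging rule. There is a tuple $([v_1],\dots,[v_n])\in D_\varepsilon$ whose output $[\mu]$ satisfies*
$$|\langle\mu,gv_i\rangle|\le\varepsilon\|\mu\|\qquad\text{for all }i\text{ and all }g\in\mathrm{SE}(2).\tag{2.3}$$
*The $v_i$ can be taken to be Schwartz functions with Fourier support in $1\le|\xi|\le2$. Consequently,*
$$\min_{m}\ \sup_{x\in D_\varepsilon}\ \min_i\, d(m(x),x_i)=1,\tag{2.4}$$
*where $m$ ranges over continuous averaging rules. The blank rule $m\equiv[0]$ attains the minimum.*

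**Corollary 2.2 (No Uniformly Contracting Continuous Layer)** *In the continuum model, fix $R_0,C,a>0$ and $0<\theta<1$. Let $U\subset X^n$ consist of the tuples with norms at most $2$ and $R(x)\le R_0$. No continuous permutation-equivariant map $\Phi:U\to X^n$ satisfies*
$$R(\Phi(x))\le\theta R(x),\qquad d_\infty(\Phi(x),x)\le C\,R(x)^a\qquad\text{for all }x\in U.\tag{2.5}$$

Invariant attention satisfies the second inequality by (2.1). The first is the conclusion of [IA, Theorem E.1] under its reach and bandwidth hypotheses. So no continuous redesign can have both properties under a bound on the spread alone.

**Stability for Finite Groups.** Let $G$ be finite. For nonempty $S\subset G$, let $P_S$ be the orthogonal projection onto the vectors fixed by $S$. Fix $\Lambda\ge1$ such that
$$\|v-P_Sv\|\le\Lambda\max_{g\in S}\|gv-v\|\qquad\text{for all such }S\text{ and all }v\in H.\tag{2.6}$$
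Thus $1/\Lambda$ is a Kazhdan constant for the representation, uniform over subgroups and generating sets. By Lemma 4.2, we may take

- $\Lambda=|G|$ in general;
- $\Lambda=Q^{3/2}$ when $G$ permutes $Q$ vector-valued coordinates;
- $\Lambda=10N$ in the pixel model.

**Theorem 2.3 (Filtered Invariant Mean)** *Let $G$ be finite and let $\Lambda\ge1$ satisfy (2.6). There are maps $m_w:X^n\to X$, indexed by probability vectors $w$ and unchanged when inputs and weights are permuted together, such that:*

1. $d(m_w(x),x_i)\le20\Lambda R(x)$ *for all $i$;*
2. $d(m_w(x),m_w(x'))\le201\Lambda\, d_\infty(x,x')$;
3. $d(m_w(x),m_{w'}(x))\le\frac12\|w-w'\|_1R(x)$;
4. *if $x_i=[v_i]$ and $\|gv_i-v_i\|>24R(x)$ for all $i$ and all $g\ne1$, then $m_w(x)$ is the unique invariant mean.*

The last condition says that the inputs have trivial stabilizers and that $R(x)$ is less than $1/12$ of the reach of each input orbit.

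**Corollary 2.4 (Continuous Invariant Attention)** *In the setting of Theorem 2.3, put $\Phi(x)_j=m_{W_{:,j}}(x)$ with the weights (2.2). For all $\beta,R_0>0$, the layer $\Phi$ is $(201\Lambda+4\beta R_0^2)$-Lipschitz on $\{R\le R_0\}$, and*
$$R(\Phi(x))\le\big(1-e^{-\beta R(x)^2}\big)R(x)\qquad\text{for all }x\in X^n.$$

**Theorem 2.5 (Optimal Order on Pixel Grids)** *In the pixel model, let $n\ge2$. Every continuous mean on $D_{2\pi/N}$ has an input whose output is orthogonal to every transformation of every input image. The infimum $\mathrm{Lip}(n,N)$ of the Lipschitz constants of means on $X^n$ satisfies*
$$\frac N{2\pi}\le\mathrm{Lip}(n,N)\le2010\,N.$$

## 3 Proof of Failure in the Continuum

We use the following consequence of [C, Theorem 1.1 and Remark 1.2]. Results of this type go back to Conner–Floyd and Munkholm.

**Theorem 3.1 (Borsuk–Ulam for Cyclic $p$-Groups)** *Let $q>1$ be a prime power, and let $Z$ be a finite-dimensional complex representation of $\mathbb Z_q$ with no nonzero fixed vector. Let the generator act on the unit sphere $S(\mathbb C^M)$ by $e^{2\pi i/q}$. If $M>q\dim_{\mathbb C}Z$, then every continuous equivariant map $S(\mathbb C^M)\to Z$ has a zero.*

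**Proof Sketch of Theorem 2.1** Let $p$ be a prime dividing $n$. We build images from many widely separated angular frequencies. Multiplying all their coefficients by a $p$-th root of unity is then almost a rotation, so it produces $p$ nearly identical images. The rule cannot detect a cyclic permutation of these images.

If the output correlates with an input, it must correlate with at least two angular frequencies. Comparing their phases gives a quantity that is independent of the pose of the output, yet detects the cyclic permutation combined with a small rotation. Finitely many such quantities suffice for all radial profiles. Since the profiles form an infinite-dimensional space, this contradicts Theorem 3.1.

**Proof of Theorem 2.1** Identify $\mathbb R^2$ with $\mathbb C$, and write
$$T_tf(u)=f(u-t),\qquad O_\theta f(u)=f(e^{-i\theta}u).$$
Every rigid motion has the form $T_tO_\theta$, and $O_\theta T_t=T_{e^{i\theta}t}O_\theta$.

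For $k\ge1$, let $E_k$ be the space of complex functions $f$ with
$$\hat f(\varrho e^{i\phi})=a(\varrho)e^{-ik\phi},\qquad a\in C_c^\infty(1,2).$$
This space is infinite-dimensional, and $O_\theta$ acts on it by $e^{ik\theta}$.

*Step 1: constants.* Fix a prime $p\mid n$ and put $\zeta=e^{2\pi i/p}$. Set
$$J=\lceil8/\varepsilon^2\rceil,\qquad \eta=1/(2J).$$
Take $K,\ell$ from Lemma 3.2 for this $\eta$, and then $L$ from Lemma 3.3. Choose a multiple $B$ of $p$ with $B>L$ and $2\pi/(B-1)\le\varepsilon$. Put $k_j=B^j$ for $1\le j\le J$.

*Step 2: the inputs.* Let $Y$ be the set of $f=(f_1,\dots,f_J)$ with $f_j\in E_{k_j}$ and $\|f_j\|=1$, in the $L^2$ topology. Define
$$v(f)=\frac1{\sqrt{2J}}\sum_{j=1}^J(f_j+\bar f_j).$$
The $2J$ summands have distinct angular frequencies, so $v(f)$ is a real image of norm one. It is a Schwartz function with the required Fourier support.

For $c\in\{0,\dots,p-1\}$, take $\theta=\frac{2\pi c}p\sum_{l=1}^JB^{-l}$. Since $p\mid B$,
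$$\frac{k_j\theta}{2\pi}\equiv\frac cp+\frac cp\sum_{l=j+1}^JB^{j-l}\pmod1.$$
Hence $|e^{ik_j\theta}-\zeta^c|\le2\pi/(B-1)$ for every $j$, and so
$$\|O_\theta v(f)-v(\zeta^cf)\|\le\varepsilon\qquad(f\in Y).\tag{3.1}$$

Let $x(f)$ list each of $[v(f)],[v(\zeta f)],\dots,[v(\zeta^{p-1}f)]$ exactly $n/p$ times. By (3.1), $x(f)\in D_\varepsilon$. Rotating $f$ does not change this tuple, and multiplying $f$ by $\zeta$ permutes it. Therefore
$$m(x(\zeta O_\theta f))=m(x(f))\qquad\text{for all }\theta.\tag{3.2}$$

Suppose that (2.3) fails for every $x(f)$. The outputs are then nonzero, so we may normalize them to have norm one. This preserves continuity and (3.2).

*Step 3: two frequencies survive.* Let $\mu$ represent the normalized output at $f$, and set
$$\alpha_j(t)=\int\mu\,T_tf_j.$$
By assumption, there are $c,t,\theta$ with
$$\varepsilon<|\langle\mu,T_tO_\theta v(\zeta^cf)\rangle|\le\sqrt{2/J}\,\sum_j|\alpha_j(t)|.$$
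Thus $\sum_j|\alpha_j(t)|>2$. Each term is at most $1$, so at least two terms are at least $1/J=2\eta$.

Let $\psi(z)=(|z|-\eta)_+\,z/|z|$, with $\psi(0)=0$. This map is $1$-Lipschitz and commutes with multiplication by unit complex numbers. Put $F_j=\psi\circ\alpha_j$. By Lemma 3.2, each $F_j$ is $2$-Lipschitz, bounded by $1$, and supported in $K$ closed discs of radius $\ell$. At least two of the $F_j$ satisfy $\sup|F_j|\ge\eta$.

*Step 4: moments.* Integrating with respect to area, define
$$t_0=\frac{\int t\sum_j|F_j(t)|\,dt}{\int\sum_j|F_j(t)|\,dt},\qquad A_{j,a,b}=\int F_j(t)\,(t-t_0)^a\,\overline{(t-t_0)}^{\,b}\,dt$$
for integers $a,b\ge0$ with $a+b\le L$. By Lemma 3.3, at least two values of $j$ have a nonzero moment.

The moments are continuous in $(\mu,f)$. Indeed, $\alpha_j$ varies continuously in the supremum norm, and $\{|\alpha_j|\ge\eta/2\}$ is bounded by Lemma 3.2. So the functions $F_j$ vary continuously in that norm, and locally they share a compact support.

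Translating $\mu$ translates all the $F_j$ and $t_0$ together, which leaves the moments unchanged. Replacing $\mu$ by $O_\theta\mu$ replaces $F_j(t)$ by $e^{-ik_j\theta}F_j(e^{-i\theta}t)$ and $t_0$ by $e^{i\theta}t_0$. Its effect on the moments is
$$A_{j,a,b}\longmapsto e^{-i\omega_{j,a,b}\theta}A_{j,a,b},\qquad\omega_{j,a,b}=k_j-a+b\ge1.\tag{3.3}$$

*Step 5: removing the pose.* Consider indices $\iota=(j,a,b)$ and $\iota'=(j',a',b')$ with $j<j'$. Let $\nu,\nu'$ be the coprime positive integers satisfying $\nu\omega_\iota=\nu'\omega_{\iota'}$, and put
$$I_{\iota\iota'}=A_\iota^{\nu}\,\overline{A_{\iota'}}^{\,\nu'}.$$
By (3.3), this number does not depend on the representative $\mu$. It is a continuous function of $f$, because a convergent sequence of output orbits has convergent representatives. Collecting these functions and using Step 4, we obtain a continuous map
$$I:Y\to Z\setminus\{0\},$$
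where $Z$ is a complex vector space with one coordinate for each pair $(\iota,\iota')$.

*Step 6: equivariance.* Choose a power $q\ge p$ of $p$ that exceeds $p\,|\nu k_j-\nu'k_{j'}|$ for each of the finitely many pairs. Let $\sigma=\zeta O_{2\pi/q}$. It acts on $E_{k_j}$ by the scalar $\sigma_j=\zeta e^{2\pi ik_j/q}$, and $\sigma^q=1$.

By (3.2), we may use the same $\mu$ at $f$ and at $\sigma f$. Passing from $f$ to $\sigma f$ therefore multiplies $F_j$ by $\sigma_j$ and fixes $t_0$. Hence $I_{\iota\iota'}(\sigma f)=\chi_{\iota\iota'}I_{\iota\iota'}(f)$, where
$$\chi_{\iota\iota'}=\exp\left[2\pi i\left(\frac{\nu-\nu'}p+\frac{\nu k_j-\nu'k_{j'}}q\right)\right].$$
Each of these numbers is a $q$-th root of unity, and none equals $1$:

- If $\nu k_j\ne\nu'k_{j'}$, the second fraction is nonzero and has absolute value less than $1/p$.
- If $\nu k_j=\nu'k_{j'}$, coprimality gives $\nu'=1$ and $\nu=B^{j'-j}$. Then $\chi_{\iota\iota'}=\zeta^{-1}$.

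So $Z$ is a representation of $\mathbb Z_q$ with no nonzero fixed vector, and $I$ is equivariant.

*Step 7: the contradiction.* Take $M>q\dim Z$, and choose orthonormal $\phi_{j,1},\dots,\phi_{j,M}\in E_{k_j}$. For $z\in S(\mathbb C^M)$, let $f_j(z)$ be the normalization of
$$\sum_{l=1}^Mz_l^{\,k_j+q/p}\,\phi_{j,l}.$$
Then $f(e^{2\pi i/q}z)=\sigma f(z)$. The map $z\mapsto I(f(z))$ is continuous, equivariant and nowhere zero, contrary to Theorem 3.1. This proves (2.3).

Finally, (2.3) gives
$$\|\mu-gv_i\|^2\ge\|\mu\|^2-2\varepsilon\|\mu\|+1\ge1-\varepsilon^2.$$
Apply this to the restriction of $m$ to $D_{\varepsilon'}$ and let $\varepsilon'\to0$. The supremum in (2.4) is then at least $1$, and the blank rule attains $1$. ■

### 3.1 Localizing the Correlation

An image can correlate strongly with translates of $f$ only near a bounded number of places. The bound does not depend on the radial profile of $f$.

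**Lemma 3.2** *For each $\eta>0$ there are $K,\ell$ with the following property. For all $k\ge1$, all unit $f\in E_k$ and all unit $\mu\in L^2$, the function $\alpha(t)=\int\mu\,T_tf$ is $2$-Lipschitz, and $\{|\alpha|\ge\eta\}$ is covered by $K$ closed discs of radius $\ell$.*

**Proof** We use the unitary Fourier transform. Since $\hat f$ is supported in $|\xi|\le2$, we have $\|T_tf-T_{t'}f\|\le2|t-t'|$. This gives the Lipschitz bound.

The function $|\hat f|^2$ is a radial probability density supported in $|\xi|\ge1$. Therefore
$$\langle T_tf,f\rangle=\int J_0(|\xi||t|)\,|\hat f(\xi)|^2\,d\xi,$$
where $J_0$ is the Bessel function. Choose $\ell>0$ such that $|J_0|\le\eta^2/2$ on $[\ell,\infty)$.

Suppose $t_1,\dots,t_s$ lie in $\{|\alpha|\ge\eta\}$ and are pairwise at least $\ell$ apart. For suitable unit complex numbers $c_l$, the Cauchy–Schwarz inequality gives
$$s^2\eta^2\le\Big\|\sum_lc_lT_{t_l}f\Big\|^2\le s+\frac{s^2\eta^2}2.$$
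Hence $s\le K:=\lceil2/\eta^2\rceil$. The discs around a maximal such family cover the set. ■

### 3.2 Moments of Functions Supported in Few Discs

The discs above may be arbitrarily far apart, and their contributions to a moment may cancel. The next lemma limits this cancellation.

**Lemma 3.3** *Given $K,\ell,\eta$, there is an integer $L$ with the following property. Let $F:\mathbb C\to\mathbb C$ be $2$-Lipschitz and supported in $K$ closed discs of radius $\ell$, with $\eta\le\sup|F|\le1$. Then $\int FP\ne0$ for some polynomial $P$ in $t,\bar t$ of degree at most $L$.*

**Proof** Otherwise, for each $L$ some such $F_L$ annihilates all polynomials of degree at most $L$. This property is translation invariant, so assume $|F_L(0)|\ge\eta$.

Order the centers $s_{L,1},\dots,s_{L,K}$ by increasing modulus. Along a subsequence, the first $K_0\ge1$ centers stay bounded and the others tend to infinity. Fix a closed disc $\Omega$ containing the first $K_0$ discs for all these $L$. Eventually it is disjoint from the other discs.

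By the Arzelà–Ascoli theorem, we may assume that $F_L\to F$ uniformly on $\Omega$, with $F(0)\ne0$. By polynomial approximation, there is a polynomial $P$ with $\int_\Omega FP\ne0$. Define
$$n_i=1+\deg P+\sum_{K_0<l<i}n_l\quad(i>K_0),\qquad P_L=P\prod_{i>K_0}\Big(1-\frac t{s_{L,i}}\Big)^{n_i}.$$
The degree of $P_L$ does not depend on $L$, and $P_L\to P$ uniformly on $\Omega$.

Consider the disc with index $i>K_0$. On it, $P$ and the factors with index $l<i$ contribute $O(|s_{L,i}|^{n_i-1})$ in total. The $i$-th factor has modulus at most $(\ell/|s_{L,i}|)^{n_i}$. The later factors are bounded. Thus $P_L\to0$ uniformly on every escaping disc. For large $L$ we obtain
$$0=\int F_LP_L\longrightarrow\int_\Omega FP\ne0,$$
a contradiction. ■

### 3.3 From Attention Layers to Averaging Rules

**Proof of Corollary 2.2** Suppose $\Phi$ exists. Choose $0<\varepsilon\le\min\{R_0,1/2\}$ with $C\varepsilon^a/(1-\theta^a)\le1/2$. For $x\in D_\varepsilon$, induction using (2.5) shows that all iterates remain in $U$, and that
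$$R(\Phi^t(x))\le\theta^t\varepsilon,\qquad d_\infty(\Phi^{t+1}(x),\Phi^t(x))\le C\varepsilon^a\theta^{at}.$$
By completeness, $\Phi^t(x)$ converges uniformly on $D_\varepsilon$ to a tuple $(m(x),\dots,m(x))$. The map $m$ is a continuous averaging rule, and $d(m(x),x_i)\le1/2$ for all $i$. This contradicts (2.4). ■

## 4 Proof of Stability of the Filtered Mean

Two good alignments of nearby images differ by approximate symmetries of those images. We apply a filter that makes these symmetries exact, so that the choice of alignment no longer matters.

For $s,r\ge0$, define
$$P_s(v)=P_{\{g\,:\,\|gv-v\|\le s\}},\qquad\Pi_r(v)=\int_1^2P_{ru}(v)\,du.$$
The projections $P_s(v)$ decrease as $s$ increases, and $0\preceq\Pi_r(v)\preceq I$.

**Proof of Theorem 2.3** Write $R=R(x)$. Call representatives $v_i\in x_i$ a *rough alignment* if $\|v_i-v_j\|\le4R$ for all $i,j$. One example is an *alignment centered at $i$*: fix $v_i$, and choose each $v_j$ nearest to it. Its pairwise distances are at most $2R$.

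Given a rough alignment, set
$$\bar\Pi=\frac1n\sum_j\Pi_{12R}(v_j),\qquad y_i=\bar\Pi v_i,\qquad m_w(x)=\Big[\sum_iw_iy_i\Big].\tag{4.1}$$

*Independence of the alignment.* By Lemma 4.1(a), applying one group element to all the $v_i$ applies it to all the $y_i$. So it suffices to consider a second rough alignment $v_i'=g_iv_i$ with $v_1'=v_1$. For all $i,j$,
$$\|g_iv_j-v_j\|\le\|v_j-v_i\|+\|v_i'-v_1'\|+\|v_1-v_j\|\le12R.$$
Lemma 4.1(a) now gives $\Pi_{12R}(v_j')=\Pi_{12R}(v_j)$ and $\bar\Pi g_i=\bar\Pi$. Hence $y_i'=y_i$. The tuple $(y_i)$ is thus determined up to one common transformation. It follows that $m_w$ is well defined and has the stated permutation symmetry.

*Properties 1 and 3.* Use an alignment centered at $i$. Since $\|\bar\Pi\|\le1$, and by Lemma 4.1(b),
$$\|y_j-y_i\|\le d(x_j,x_i)\le R,\qquad\|y_i-v_i\|\le R+18\Lambda R.$$
The first estimate holds for every $i$, so the $y_j$ have diameter at most $R$. This proves property 3. The two estimates together give
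$$\|y_j-v_i\|\le20\Lambda R\qquad\text{for all }j,\tag{4.2}$$
which proves property 1.

*Property 2.* Let $\delta=d_\infty(x,x')>0$ and $R'=R(x')$. By symmetry we may assume $R'\le R$. Also $R'\ge R-2\delta$.

If $R<5\delta$, choose alignments of both tuples centered at $1$, with $\|v_1-v_1'\|\le\delta$. By (4.2),
$$\|y_i-y_i'\|\le\delta+20\Lambda(R+R')\le201\Lambda\delta.$$

If $R\ge5\delta$, choose a centered alignment $(v_i)$, and choose $v_i'\in x_i'$ with $\|v_i'-v_i\|\le\delta$. Then $(v_i')$ is a rough alignment, because
$$\|v_i'-v_j'\|\le2R+2\delta\le4(R-2\delta)\le4R'.$$
Apply Lemma 4.1(c) to each pair $v_j,v_j'$, with $r=12R$, $r'=12R'$, $h=50\delta$ and $y=v_i$. We obtain
$$\|y_i'-y_i\|\le\|\bar\Pi'(v_i'-v_i)\|+\|(\bar\Pi'-\bar\Pi)v_i\|\le\delta+50\delta\Big(\frac16+3\Lambda\Big)\le160\Lambda\delta.$$
In either case, averaging with the weights $w_i$ proves property 2.

*Property 4.* Let $[\mu]$ be an invariant mean, and choose $v_i\in x_i$ nearest to $\mu$. Then $\mu$ minimizes $\sum_iw_i\|\cdot-v_i\|^2$, so $\mu=\sum_iw_iv_i$. By (2.1), this alignment is rough. Therefore
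$$m_w(x)=[\bar\Pi\mu].$$
Under the hypothesis of property 4, every projection used to define $\bar\Pi$ is the identity. So $m_w(x)=[\mu]$. ■

**Proof of Corollary 2.4** Every weight in (2.2) is at least $e^{-\beta R(x)^2}/n$. Hence
$$\tfrac12\|W_{:,j}-W_{:,k}\|_1\le1-e^{-\beta R(x)^2},$$
and property 3 gives the contraction.

Between two tuples in $\{R\le R_0\}$ at distance $\delta$, each exponent in (2.2) changes by at most $4\beta R_0\delta$. Differentiation shows that softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. So each column of $W$ changes by at most $8\beta R_0\delta$ in $\ell^1$. Properties 2 and 3 give the Lipschitz bound. ■

### 4.1 Variation of the Filter

**Lemma 4.1** *The following hold for $v,v',y\in H$, $g\in G$ and $r,r'\ge0$.*

*(a) $\Pi_r(gv)=g\Pi_r(v)g^{-1}$. If $\|gv-v\|\le r$, then $\Pi_r(v)g=\Pi_r(v)=\Pi_r(gv)$.*

*(b) $\|y-\Pi_r(v)y\|\le\|y-v\|+\frac32\Lambda r$.*

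*(c) If $r>0$ and $2\|v-v'\|+2|r-r'|\le h\le r$, then*
$$\|(\Pi_{r'}(v')-\Pi_r(v))y\|\le\frac hr\|y-v\|+3\Lambda h.$$

**Proof** (a) The set defining $P_s(gv)$ is the conjugate by $g$ of the set defining $P_s(v)$. If $\|gv-v\|\le r\le s$, then $g$ and $g^{-1}$ fix the range of $P_s(v)$ pointwise. Taking adjoints gives $gP_s(v)=P_s(v)=P_s(v)g$. Now integrate.

(b) By (2.6), $\|v-P_s(v)v\|\le\Lambda s$. Therefore
$$\|y-P_s(v)y\|\le\|y-v\|+\Lambda s.\tag{4.3}$$
Average this over $s\in[r,2r]$.

(c) The displacements $\|gv-v\|$ and $\|gv'-v'\|$ differ by at most $2\|v-v'\|$. For $u\in[1,2]$, comparing the defining sets gives
$$P_{ru+h}(v)\preceq P_{r'u}(v')\preceq P_{ru-h}(v).\tag{4.4}$$
Put $D=\Pi_{r'}(v')-\Pi_r(v)$. Integrating the upper bound,
$$D\preceq\frac1r\left(\int_{r-h}^rP_s(v)\,ds-\int_{2r-h}^{2r}P_s(v)\,ds\right)\preceq\frac hrI.$$
The lower bound gives $D\succeq-\frac hrI$ in the same way. Since $D$ is self-adjoint, $\|D\|\le h/r$.

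By (4.4) and $ru+h\le3r$, both filters act as the identity on the range of $P_{3r}(v)$. Hence $Dy=D(y-P_{3r}(v)y)$, and (4.3) completes the proof. ■

### 4.2 From Approximate to Exact Symmetry

**Lemma 4.2** *Inequality (2.6) holds with $\Lambda=|G|$. It holds with $\Lambda=Q^{3/2}$ if $G$ permutes the factors of a Hilbert sum $H=H_0^Q$. It holds with $\Lambda=10N$ for $G=G_N$.*

**Proof** Put $\delta=\max_{g\in S}\|gv-v\|$. The projection $P_S$ averages over the subgroup $\langle S\rangle$. If every element of this subgroup is a word of length at most $\lambda$ in $S\cup S^{-1}$, the triangle inequality gives $\|v-P_Sv\|\le\lambda\delta$. We may always take $\lambda=|G|$.

In the permutation case, two coordinates in one $\langle S\rangle$-orbit are joined by fewer than $Q$ generator steps. Their values therefore differ by at most $Q\delta$. Each coordinate of $v-P_Sv$ has norm at most $Q\delta$, which gives the second claim.

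For $G_N$, first suppose $S\subset\mathbb Z_N^2$. Choose $a_1,a_2,\ldots\in S$ successively, each outside the subgroup generated by its predecessors, until they generate $\langle S\rangle$. The successive indices $b_i$ satisfy $2\le b_i\le N$ and $\prod_ib_i\le N^2$. Every element of $\langle S\rangle$ has the form $\sum_ic_ia_i$ with $0\le c_i<b_i$. Since $(b-1)/\log b$ is increasing, its length is at most
$$\sum_i(b_i-1)\le\frac{N-1}{\log N}\sum_i\log b_i\le2(N-1).$$

For general $S$, let $A=\langle S\rangle\cap\mathbb Z_N^2$. The subgroups of $\mathbb Z_4$ form a chain, so a single $s\in S$ generates $\langle S\rangle/A$. We can thus choose coset representatives among $1,s,s^{-1},s^2$. By Schreier's lemma, $A$ is generated by words of length at most $5$. The previous case gives $\lambda\le10(N-1)+2\le10N$. ■

## 5 Proof of Optimality on Pixel Grids

The difficult inputs are subpixel shifts of a single low-frequency image.

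**Proof of Theorem 2.5** Let $V$ be the space of real images with Fourier support in $\{-1,0,1\}^2\setminus\{0\}$. Since $N\ge3$, it has dimension $8$. It is invariant under $G_N$.

For $s\in\mathbb R^2$, let $\tau_s$ act on $V$ by multiplying the Fourier coefficient at $k$ by $e^{-2\pi ik\cdot s/N}$. Together with the quarter turn, these maps extend the action of $G_N$ to an orthogonal action of $(\mathbb R/N\mathbb Z)^2\rtimes\mathbb Z_4$.

This action is faithful: a nontrivial rotation moves the frequencies, and $\tau_s=I$ forces $s\in N\mathbb Z^2$. It also preserves orientation. Indeed, the translations form a connected group, and the quarter turn permutes the eight complex exponentials in two $4$-cycles.

Fix a prime $p\mid n$ and put $\mathbf e=(1,1)$. For $v$ in the unit sphere $S(V)$ and $\lambda\in[0,1]$, let $x(\lambda,v)$ list each orbit
$$[\tau_{c\lambda\mathbf e/p}\,v],\qquad c=0,\dots,p-1,$$
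exactly $n/p$ times. Up to an integer shift, any two entries differ by $\tau_{s\mathbf e}$ with $|s|\le1/2$. Since $|k\cdot\mathbf e|\le2$, we have $x(\lambda,v)\in D_{2\pi/N}$.

Let $m$ be a continuous mean, and suppose that no output $m(x(\lambda,v))$ is orthogonal to $V$. Projection onto $V$ commutes with $G_N$. Projecting the outputs and normalizing them therefore gives a homotopy
$$h_\lambda:S(V)\to S(V)/G_N.$$
Because $m$ reproduces identical inputs, $h_0$ is the quotient map.

Define
$$\Gamma=\begin{cases}\langle\mathbb Z_N^2,\tau_{\mathbf e/p}\rangle,&p\text{ odd},\\ \langle G_N,\tau_{\mathbf e/2}\rangle,&p=2.\end{cases}$$
The quarter turn fixes $\mathbf e/2$ modulo $\mathbb Z^2$. So $|\Gamma|=pN^2$ in the first case and $|\Gamma|=8N^2$ in the second.

An integer shift of $v$ leaves $x(1,v)$ unchanged, and so does a quarter turn when $p=2$. The shift $\tau_{\mathbf e/p}$ permutes the entries of $x(1,v)$. Hence $h_1$ factors through $S(V)/\Gamma$.

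By Lemma 5.1, the degree of $h_0$ is $4N^2$, while the degree of $h_1$ is a multiple of $|\Gamma|$. These degrees are equal, so $|\Gamma|$ divides $4N^2$. This is false in both cases.

Thus some $x=x(\lambda,v)$ has output orthogonal to $V$, and $V$ contains every transformation of every input. For this tuple,
$$d\big(m(x),m(x_1,\dots,x_1)\big)=d(m(x),x_1)\ge1,\qquad d_\infty\big(x,(x_1,\dots,x_1)\big)\le\frac{2\pi}N.$$
This proves the lower bound. The upper bound follows from Theorem 2.3 with uniform weights and $\Lambda=10N$. ■

The same proof applies to the images $b+av$, where $b$ is a fixed constant image and $a>0$ is fixed. The Lipschitz lower bound therefore also holds for means defined only on inputs with pixel values in $[0,1]$.

**Lemma 5.1** *For a finite group $\Gamma\subset\mathrm{SO}(8)$, we have $H_7(S^7/\Gamma;\mathbb Z)\cong\mathbb Z$. The quotient map sends the fundamental class of $S^7$ to $|\Gamma|$ times a generator.*

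**Proof** Choose an invariant triangulation in which the stabilizer of each simplex fixes it pointwise. An element fixing a simplex of dimension at least $6$ fixes a hyperplane of $\mathbb R^8$. Since it preserves orientation, it is the identity. So $\Gamma$ acts freely on the simplices of dimensions $6$ and $7$.

In these two dimensions, send each oriented cell of the quotient to the sum of its lifts. This identifies quotient chains with invariant chains and commutes with the boundary map. The $7$-cycles of the quotient thus correspond to the invariant $7$-cycles of $S^7$, which are the multiples of the fundamental cycle. Projecting that cycle counts each quotient cell $|\Gamma|$ times. ■

## 6 Discussion

In the continuum, a continuous averaging rule needs some restriction on the images beyond small spread, and the reach hypothesis of [IA] is a restriction of this kind. On a pixel grid no such restriction is needed, but the worst-case sensitivity must grow linearly with the resolution.

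Our lower bounds are worst-case statements and do not measure how often bad inputs occur. The images in Theorem 2.1 are signed, and their angular frequencies grow as $\varepsilon\to0$. We do not determine the minimax error for nonnegative continuum images. We also make no claim that the filtered mean can be computed efficiently when $G$ is very large.
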